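# On the Convergence of the Convex Relaxation Method for Bethe Free Energy under Arbitrary Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex relaxation method minimizes the Bethe free energy by repeatedly fixing some marginals and solving for the others. Its cluster points are known to be stationary when the subproblems are visited cyclically. We remove the restriction on the order. For any positive interaction potentials, and all unary potentials outside a semialgebraic set of codimension at least two, the whole sequence of iterates converges under every schedule. The limit is stationary if each variable is freed infinitely often. Outside a set of codimension at least one, convergence is linear in the number of rounds, however long the rounds are. An exceptional set is unavoidable: we construct a positive pairwise model and a schedule that frees each variable infinitely often, yet has no stationary cluster point. We also obtain a distributed implementation that needs no global synchronization.

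## 1 Introduction

When a graphical model is too densely connected for exact inference, its marginals are often estimated by a stationary point of the Bethe free energy. These points correspond to the fixed points of loopy Belief Propagation (BP) (Yedidia, Freeman, & Weiss 2005). Since BP may oscillate, several algorithms decrease the free energy directly. They include belief optimization (Welling & Teh 2001), the Unified Propagation and Scaling (UPS) algorithm (Teh & Welling 2001), double-loop methods (Yuille & Rangarajan 2003; Heskes 2006) and projected gradient descent (Shin 2012).

The convex relaxation method (Su 2010) generalizes UPS. Each step fixes the marginals of a *condition set* that breaks all cycles, and solves the remaining convex problem exactly. Su's main result, Proposition 4.3 of that paper, assumes positive potentials and a list of condition sets with empty intersection, repeated in a fixed order. It concludes that cluster points exist and are stationary. It gives neither a single limit nor a rate, and the accompanying distributed implementation synchronizes the processors after every step.

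The method is a form of block coordinate descent (BCD), for which more is now known. The Kurdyka–Łojasiewicz technique gives convergence of the whole sequence for many nonconvex descent methods (Absil, Mahony, & Andrews 2005; Attouch, Bolte, & Svaiter 2013). Xu and Yin allow any order in which every block appears within a bounded window (Xu & Yin 2017). Yang recently removed the window for randomized schedules, assuming that each step captures a fixed fraction of the available model decrease with probability bounded away from zero (Yang 2026). These results all restrict how long a block can be neglected.

The weakest natural requirement is *fairness*: each block is updated infinitely often. Fairness suffices for uniformly convex objectives (Ortega & Rheinboldt 1970). For products of projections onto finite-dimensional subspaces, every order even gives a trajectory of finite length (Güntürk & Thao 2023). Without convexity, fairness is not enough. Section 5 begins with a quadratic function, strongly convex in each coordinate, on which a fair schedule cycles in the manner of (Powell 1973). The failure persists under every linear perturbation, so genericity alone does not help.

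We show that the Bethe free energy behaves better. Fix any region graph and any positive interaction potentials, and regard the unary potentials as parameters.

- Outside a set of codimension at least two, the method converges from every positive initial point under every schedule. For fair schedules the limit is stationary.
- Outside a set of codimension at least one, every fair schedule gives finite length and linear convergence per round. A round ends once every variable has been freed, and the rate does not depend on the schedule.
- For some positive model, a fair schedule has no stationary cluster point at all.

To our knowledge, these are the first such results for the nonconvex Bethe free energy with no restriction on the gaps between updates. We also record, by the standard Łojasiewicz argument, that bounded gaps give convergence for all positive potentials. Our main statement therefore contains Su's.

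The key is a finiteness property. It is known that BP generically has finitely many fixed points; see (Watanabe & Fukumizu 2009), and (Watanabe 2026a; 2026b) for counting and finiteness questions in binary models. We need more, because a schedule can hold any set of marginals at uncontrolled values for arbitrarily long. We prove that a single generic choice of unary potentials gives finitely many stationary points in all of these uncountably many clamped problems. The proof uses the fact that the gradient of the free energy is the logarithm of an algebraic map.

Section 2 sets up the Bethe approximation and proves the finiteness property. Section 3 describes the method, and Section 4 proves the main result, Proposition 4.3. Section 5 gives the counterexample. Section 6 treats distributed optimization, and Section 7 discusses what remains open.

## 2 Bethe Approximation

Let $V$ be a set of $n$ variables, where $v$ takes values in $\{0,\dots,s_v-1\}$ and $s_v\ge2$. Let $\mathcal O$ be a finite family of subsets of $V$, the *outer regions*, with repetitions allowed. As in (Su 2010), inner regions are single variables. The *region graph* joins $v$ to each of the $d_v\ge1$ outer regions containing it. The model is
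$$p(x)\propto\prod_{\alpha\in\mathcal O}\psi_\alpha(x_\alpha)\prod_{v\in V}\phi_v(x_v).$$
Absorbing each $\phi_v$ into an outer region gives Su's formulation. The following assumption holds throughout.

**Assumption 2.1.** *All entries of the potentials $\psi_\alpha$ and $\phi_v$ are positive.*

We normalize $\phi_v(0)=1$, so that $\phi\in\mathbb R_{>0}^N$ with $N=\sum_v(s_v-1)$. With $H$ denoting entropy, the Bethe free energy is
$$F(q)=\sum_\alpha\sum_{x_\alpha}q_\alpha(x_\alpha)\log\frac{q_\alpha(x_\alpha)}{\psi_\alpha(x_\alpha)}+\sum_v\big[(d_v-1)H(q_v)-\langle q_v,\log\phi_v\rangle\big].\tag{1}$$
It is minimized over probability vectors $q_\alpha,q_v$ such that $q_\alpha$ has marginal $q_v$ whenever $v\in\alpha$.

Following (Welling & Teh 2001), we eliminate the outer regions. Let $B$ be the set of families $b=(b_v)_{v\in V}$ of positive probability vectors. In the coordinates $b_v(x)$, $x\ne0$, it is a bounded open convex subset of $\mathbb R^N$. For $S\subseteq V$, write $b_S$ and $\nabla_S$ for the $N_S$ coordinates and derivatives belonging to $S$. The *$S$-slice* through $b$ consists of the points of $B$ that agree with $b$ outside $S$.

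Let $W_\alpha(b)$ be the minimum of $\sum q_\alpha\log(q_\alpha/\psi_\alpha)$ over all $q_\alpha$ with marginals $b_v$, $v\in\alpha$. Let $q(b)$ consist of $b$ and these minimizers, and put
$$G(b)=F(q(b))=\sum_\alpha W_\alpha(b)+\sum_v\big[(d_v-1)H(b_v)-\langle b_v,\log\phi_v\rangle\big].\tag{2}$$

We use the standard duality for exponential families (Wainwright & Jordan 2008, Section 3). Set
$$A_\alpha(\lambda)=\log\sum_{x_\alpha}\psi_\alpha(x_\alpha)\prod_{v\in\alpha}e^{\lambda_v(x_v)},\qquad\lambda_v(0)=0.$$
This function has a positive definite Hessian, and its gradient is a bijection onto the families of positive marginals. Its convex conjugate is $W_\alpha$. The unique minimizer is $q_\alpha\propto\psi_\alpha\prod_vu^\alpha_v(x_v)$, where $\log u^\alpha=\nabla W_\alpha(b)$ and $u_v^\alpha(0)=1$.

A map is called *Nash* if it is real analytic and semialgebraic. The next proposition collects elementary facts. For binary pairwise models, the Nash structure is also used in (Watanabe 2026b).

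**Proposition 2.2.** *The function $G$ is analytic on $B$ and has the following properties.*

1. *$\nabla G=\log R-\log\phi$, where $R:B\to\mathbb R^N_{>0}$ is a Nash map that does not depend on $\phi$.*
2. *The point $q(b)$ is stationary for the constrained minimization of (1) if and only if $\nabla G(b)=0$.*
3. *There is $\eta>0$, depending only on the model, such that $\nabla_vG(b)=0$ implies $b_v(x)\ge\eta$ for all $x$.*
4. *$G$ attains its minimum on every slice.*

*Proof.* The map $b\mapsto u^\alpha$ is analytic and is obtained by inverting a rational map, so it is Nash. Differentiating (2) gives claim 1 with
$$R_{v,x}(b)=\big(b_v(x)/b_v(0)\big)^{1-d_v}\prod_{\alpha\ni v}u_v^\alpha(x).$$
The point $q(b)$ is positive, and the derivative of $F$ there vanishes in all feasible directions that keep $b$ fixed. The chain rule gives claim 2.

Write $b_v(x)\propto u^\alpha_v(x)m_{\alpha v}(x)$, where $m_{\alpha v}(x)=\sum_{x_\alpha:x_v=x}\psi_\alpha(x_\alpha)\prod_{w\in\alpha\setminus v}u^\alpha_w(x_w)$. Then
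$$\frac{\partial G}{\partial b_v(x)}=\log\frac{b_v(x)}{b_v(0)}-\sum_{\alpha\ni v}\log\frac{m_{\alpha v}(x)}{m_{\alpha v}(0)}-\log\phi_v(x).\tag{3}$$
The term for $\alpha$ is at most $\log(\max\psi_\alpha/\min\psi_\alpha)$ in absolute value. This proves claim 3.

It also shows that $G+\sum_vH(b_v)$ has bounded gradient, and so extends to a Lipschitz function on the closure of $B$. Hence $G$ has a minimizer on the closure of a slice. Moving a fraction $\varepsilon$ of the way from a boundary point of the slice to an interior point changes $G$ by $c\,\varepsilon\log\varepsilon+O(\varepsilon)$, with $c>0$. This is negative for small $\varepsilon$, which proves claim 4. □

The next result is classical and goes back to Liouville's theory of integration; see (Rosenlicht 1976). We include its short proof.

**Theorem 2.3.** *Let $f,g_1,\dots,g_r$ be Nash functions on an open interval, with $g_i>0$. If $f'=\sum_ic_ig_i'/g_i$ for real constants $c_i$, then $f$ is constant.*

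*Proof.* Let $\tau$ be the variable. The field $\mathbb C(\tau,f,g_1,\dots,g_r)$ is a finite extension of $\mathbb C(\tau)$, so it is the function field of a compact Riemann surface. On that surface $df=\sum_ic_i\,dg_i/g_i$. The right side has at most simple poles. A nonconstant $f$ would have a pole, at which $df$ would have a pole of order at least two. □

We also use the following facts from real algebraic geometry (Bochnak, Coste, & Roy 1998).

- First-order formulas in semialgebraic sets define semialgebraic sets, and semialgebraic maps do not increase dimension.
- A semialgebraic set is a finite union of Nash submanifolds, each Nash diffeomorphic to an open box. A semialgebraic map on an open set is Nash on a dense open subset.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- The parameter set of a semialgebraic family splits into finitely many semialgebraic pieces. Over each piece, the family is semialgebraically homeomorphic to a product by a map preserving the parameter (Hardt's theorem).

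Fix $\psi$. Let $E_2$ be the set of $\phi$ for which the restriction of $G$ to some slice has infinitely many stationary points. All sets $S$ are allowed here, including those for which the restriction is nonconvex.

**Proposition 2.4.** *The set $E_2$ is semialgebraic and has codimension at least two in $\mathbb R^N_{>0}$.*

*Proof.* Fix a nonempty $S$ and put $T=V\setminus S$. The stationary points on the slice $b_T=t$ form the set
$$Z(\phi_S,t)=\{b\in B: b_T=t,\ R_S(b)=\phi_S\}.$$
Let $E_S$ be the set of $\phi_S$ such that $Z(\phi_S,t)$ is infinite for some $t$. A semialgebraic set is infinite exactly when it has a nonisolated point, so $E_S$ is semialgebraic. It suffices to show that $E_S$ has codimension at least two in $\mathbb R^{N_S}$.

Suppose not, and put $k=N_S-1$. There is a Nash immersion $y\mapsto\phi_S(y)\in E_S$ defined on an open box $Y\subseteq\mathbb R^k$, which is a point if $k=0$. Select $t(y)$ semialgebraically so that $Z(\phi_S(y),t(y))$ is infinite. After shrinking $Y$, Hardt's theorem makes this family a product. Its fiber is infinite and so contains a semialgebraic arc. We obtain an open interval $J$ and a semialgebraic map $b:Y\times J\to B$, injective in its second argument, with
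$$R_S(b(y,\tau))=\phi_S(y),\qquad b_T(y,\tau)=t(y).$$
After shrinking $Y$ and $J$ again, $b$ is Nash.

The Jacobian of $\log R$ is the Hessian of $G$, which is symmetric. Therefore, for $l=1,\dots,k$,
$$\langle\partial_{y_l}\log R(b),\partial_\tau b\rangle=\langle\partial_{y_l}b,\partial_\tau\log R(b)\rangle.$$
Since $\partial_\tau b_T=0$ and $\partial_\tau R_S(b)=0$, this reads
$$\partial_\tau\big\langle\partial_{y_l}\log\phi_S(y),\,b_S(y,\tau)\big\rangle=\sum_i\partial_{y_l}t_i(y)\,\frac{\partial_\tau R_i(b(y,\tau))}{R_i(b(y,\tau))},\tag{4}$$
where $i$ runs over the coordinates belonging to $T$.

Fix $y$. By Theorem 2.3, the inner product on the left of (4) is constant in $\tau$. The $k$ vectors $\partial_{y_l}\log\phi_S(y)$ are linearly independent in $\mathbb R^{k+1}$. Hence the arc $b(y,\cdot)$ is a nondegenerate segment of a line.

The intersection of this line with $B$ is an open interval. On it, $b_T$ is constant, and $R_S=\phi_S(y)$ by analytic continuation. Proposition 2.2(3) then keeps the whole interval in a compact subset of $B$. This is impossible, because its endpoints lie on the boundary of $B$. □

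For the rate we need one more generic property. Let $E_1$ be the union of $E_2$ with the set of $\phi$ for which $\nabla^2_{SS}G(z)$ is singular for some stationary point $z$ of $G$ and some nonempty $S$.

**Proposition 2.5.** *The set $E_1$ is semialgebraic and has codimension at least one.*

*Proof.* The function $D_S=\det\nabla^2_{SS}G$ is Nash and does not depend on $\phi$. By Proposition 2.2(4), applied to every $\phi$, the map $R_S$ sends each $S$-slice onto $\mathbb R_{>0}^{N_S}$. By Sard's theorem it has a regular point on the slice, so $D_S$ is not identically zero. The zero set of $D_S$ thus has dimension at most $N-1$, and so does its image under $R$. Finally, $E_1$ is the union of $E_2$ and these finitely many images. □

## 3 Convex Relaxation Method

Call a nonempty set $S\subseteq V$ *admissible* if $\mathcal O\cup S$ induces a forest in the region graph. Its complement is a condition set in Su's terminology. A *schedule* is any infinite sequence of admissible sets. These may overlap, and may be chosen with full knowledge of the model and the iterates.

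**Procedure 1** The convex relaxation method with an arbitrary schedule

```
input: a schedule S_1, S_2, ... and positive marginals b^0
for k = 1, 2, ... do
    q^k ← the minimizer of F with q_v = b_v^(k-1) for all v outside S_k
    b^k ← the single-variable marginals of q^k
end for
```

We say that step $k$ *frees* the variables in $S_k$. Convexity of the subproblems is well known (Teh & Welling 2001; Heskes 2006). We need a quantitative form.

**Proposition 3.1.** *If $S$ is admissible, then $\nabla^2_{SS}G\succeq I/n$ on $B$. Each subproblem of Procedure 1 has a unique solution. It satisfies $b^k\in B$, $q^k=q(b^k)$ and*
$$\nabla_{S_k}G(b^k)=0,\qquad G(b^{k-1})-G(b^k)\ge\frac1{2n}\|b^k-b^{k-1}\|^2.\tag{5}$$

*Proof.* Fix $v\in S$. In each tree of the forest that contains a variable, choose a variable as the root, making $v$ one of the roots. Every outer region $\alpha$ meeting $S$ then has a parent $p(\alpha)\in S$. On the feasible set of the subproblem, $F$ is an affine function plus
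$$\sum_{\alpha\cap S\ne\emptyset}\big[H(q_{p(\alpha)})-H(q_\alpha)\big]-\sum_{\alpha\cap S=\emptyset}H(q_\alpha)-\sum_{\text{roots }r}H(q_r).$$
Each bracket is a negative conditional entropy and is convex. So $F$ and $F+H(q_v)$ are convex there.

Partial minimization preserves convexity, so $G+H(b_v)$ is convex on each $S$-slice. Averaging over $v$ shows the same for $G+|S|^{-1}\sum_{v\in S}H(b_v)$. The Hessian of $-H$ is at least the identity in our coordinates, which proves the first claim.

By Proposition 2.2(4), $G$ has a minimizer $b'$ on the slice. Strong convexity makes it unique and gives (5) for $b'$. Feasible points with positive marginals are dense in the feasible set, so $q(b')$ solves the subproblem. The midpoint of $q(b')$ and any other solution is a solution with positive marginals, and hence equals $q(b')$. The solution is therefore unique. □

A *run* is a sequence of consecutive iterates $b^k,\dots,b^l$. Its *drop* is $G(b^k)-G(b^l)$, and its *length* is the sum of the Euclidean lengths of its steps. An *$S$-round* is a run that frees exactly the variables of $S$, while no shorter initial part frees them all. A *round* is a $V$-round.

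A schedule is *fair* if it frees every variable infinitely often. Its iterates then split into infinitely many consecutive rounds, each starting at the last iterate of the preceding one. Under Su's hypothesis with $m$ condition sets, every round has at most $m$ steps.

By Proposition 2.2(3), a marginal has entries at least $\eta$ from the first time it is freed. So all iterates lie in a compact convex subset of $B$. From the second round on, they lie in
$$K_\eta=\{b\in B: b_v(x)\ge\eta\text{ for all }v,x\}.$$

Suppose that a run lies in a compact convex set $K\subset B$ and frees every variable of $S$. By (5), each $\nabla_vG$ with $v\in S$ vanishes somewhere on the run. Hence every iterate $b$ of the run satisfies
$$\|\nabla_SG(b)\|\le L\cdot(\text{diameter of the run}),\qquad L=\sqrt n\,\max_K\|\nabla^2G\|.\tag{6}$$

## 4 Convergence Analysis

By (5), the squared step lengths are summable. This does not stop a long round from traveling far in tiny steps. The next proposition excludes such travel. An analogous statement for projections onto lines appears in (Kirchheim, Kopecká, & Müller 2009).

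**Proposition 4.1.** *Let $\phi\notin E_2$ and let $K\subset B$ be compact. For every $\varepsilon>0$ there is $\delta>0$ such that every finite run in $K$ with drop at most $\delta$, under any schedule, has diameter at most $\varepsilon$.*

*Proof.* Otherwise there are runs $P_j$ in $K$ with diameters greater than $\varepsilon$ and drops tending to zero. By (5), their largest steps tend to zero. After passing to a subsequence, their sets of iterates converge in the Hausdorff metric to a compact set $\Omega$.

Put $S(b)=\{v:\nabla_vG(b)=0\}$. Choose $\bar b\in\Omega$ with $|S(\bar b)|$ as small as possible, and let $S=S(\bar b)$. Take a closed ball $U\subset B$ about $\bar b$, of radius $r<\varepsilon/2$, on which $\nabla_vG$ does not vanish for any $v\notin S$. Then $S(b)\subseteq S$ on $U$. By minimality, $S(b)=S$ on $\Omega\cap U$.

Choose iterates $p_j$ of $P_j$ tending to $\bar b$. For large $j$, let $P_j'$ be the longest subrun that contains $p_j$ and stays in $U$. By (5), a step ending in $U$ cannot free a variable outside $S$. So $P_j'$ lies in the $S$-slice through $p_j$.

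The run $P_j$ is not contained in $U$. Consequently the distance to $\bar b$ along $P_j'$ ranges from $o(1)$ to $r-o(1)$, in steps of size $o(1)$. Taking limits, for every $r'\in(0,r)$ we find a point of $\Omega$ at distance $r'$ from $\bar b$, in the $S$-slice through $\bar b$.

If $S$ is empty, that slice is a single point, a contradiction. Otherwise these are infinitely many points of one slice with $\nabla_SG=0$, which contradicts $\phi\notin E_2$. □

Near a stationary point we can control the length as well. The induction on the number of freed variables follows the idea used for products of projections in (Güntürk & Thao 2023). Here the stationary point may be a saddle, so we estimate a run from both ends.

**Proposition 4.2.** *Let $\phi\notin E_1$ and $\nabla G(z)=0$. There are a closed ball $U\subset B$ about $z$ and a constant $A>1$ such that every finite run in $U$, with drop $\Delta$, satisfies the following.*

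1. *Its length is at most $A\sqrt\Delta$.*
2. *If it is a round, all its iterates are within $A\sqrt\Delta$ of $z$.*
3. *If it consists of consecutive rounds with drops $\Delta_1,\dots,\Delta_p$, then $\Delta\le A\max(\Delta_1,\Delta_p)$, and the $i$-th largest of these drops is at most $(1-1/A)^{i-1}\Delta$.*

*Proof.* Every $\nabla^2_{SS}G(z)$ is invertible and the Hessian is continuous. So we can choose $U$ and $M$ such that, whenever $b,b'\in U$ lie in one $S$-slice,
$$\|b-b'\|\le M\|\nabla_SG(b)-\nabla_SG(b')\|.\tag{7}$$
Taylor's formula on the slice then gives, for some $M'$,
$$|G(b)-G(b')|\le M'\max\big(\|\nabla_SG(b)\|^2,\|\nabla_SG(b')\|^2\big).\tag{8}$$

We show by induction on $s$ that runs in $U$ freeing at most $s$ distinct variables have length at most $C_s\sqrt\Delta$. Take $C_0=0$, and let $|S|=s\ge1$.

Without its last step, an $S$-round frees fewer than $s$ variables. By induction and (5), an $S$-round with drop $\Delta'$ has length at most $C'\sqrt{\Delta'}$, where $C'=C_{s-1}+\sqrt{2n}$. By (6), its iterates satisfy $\|\nabla_SG\|\le LC'\sqrt{\Delta'}$.

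Now take consecutive $S$-rounds with drops $\Delta_1,\dots,\Delta_p$ and total drop $\Delta$. Apply (8) to the start of the $i$-th and the end of the $j$-th. For a constant $A_s>1$, this gives
$$\Delta_i+\dots+\Delta_j\le A_s\max(\Delta_i,\Delta_j)\qquad(1\le i\le j\le p).\tag{9}$$
Repeatedly delete the larger of the two end terms of the list. By (9), each deletion multiplies the remaining sum by at most $\theta=1-1/A_s$. After $i-1$ deletions, one of the $i$ largest terms remains. So the $i$-th largest term is at most $\theta^{i-1}\Delta$, and
$$\sum_i\sqrt{\Delta_i}\le\frac{\sqrt\Delta}{1-\sqrt\theta}.$$

Any run freeing exactly $S$ splits into $S$-rounds and a remainder that frees fewer than $s$ variables. We may therefore take $C_s=C_{s-1}+C'/(1-\sqrt\theta)$. This proves claim 1. The case $S=V$ gives claim 3. Claim 2 follows from the gradient bound for $S=V$ and from (7) with $b'=z$. □

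We can now prove the main result. The map $b\mapsto q(b)$ is Lipschitz on compact subsets of $B$, so statements about $b^k$ carry over to $q^k$.

**Proposition 4.3.** *Fix a region graph and positive interaction potentials $\psi$. There are semialgebraic sets $E_2\subseteq E_1\subset\mathbb R^N_{>0}$, of codimension at least two and at least one respectively, such that Procedure 1 has the following properties for every $b^0\in B$.*

1. *If $\phi\notin E_2$, then under **every schedule** the iterates converge to a point $b^*\in B$, and $\nabla_vG(b^*)=0$ for each variable $v$ that is freed infinitely often. In particular, under every fair schedule, $q^k$ converges to a stationary point of the Bethe free energy.*

2. *If $\phi\notin E_1$, there are $C>0$ and $\rho\in(0,1)$, depending only on the model, such that under every fair schedule:*
   - *the trajectory has finite length;*
   - *the iterates of round $j$ are within $O(\rho^j)$ of $b^*$, where the implied constant may depend on the trajectory;*
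   - *for each $\varepsilon\in(0,1/2)$, at most $C\log(1/\varepsilon)$ rounds contain an iterate farther than $\varepsilon$ from the set of stationary points.*

3. *For every positive $\phi$, if the schedule is fair and its rounds have a bounded number of steps, then the trajectory has finite length and converges to a stationary point.*

*Proof.* We use the sets of Propositions 2.4 and 2.5.

*Claim 1.* The iterates stay in a compact subset of $B$, so $G(b^k)$ decreases to a finite limit. Given $\varepsilon$, every sufficiently late run has drop at most the $\delta$ of Proposition 4.1. Hence $(b^k)$ is a Cauchy sequence. If $v$ is freed infinitely often, then $\nabla_vG(b^k)=0$ for infinitely many $k$, and so $\nabla_vG(b^*)=0$. Proposition 2.2(2) completes the claim.

*Claim 2.* The stationary points form a finite subset of $K_\eta$. Surround them by disjoint balls of a common radius $r$ on which Proposition 4.2 holds with a common constant $A$. Let $\gamma>0$ be a lower bound for $\|\nabla G\|$ at the points of $K_\eta$ whose distance from all stationary points is at least $r/2$. Let $L$ be the constant in (6) for $K_\eta$. Take $\delta$ from Proposition 4.1 for $K_\eta$ and the diameter $\min(r/2,\gamma/(2L))$.

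Call a round *quiet* if it is not the first and its drop is at most $\delta$. By (6), its iterates have gradient norm below $\gamma$. They are therefore within $r/2$ of a stationary point, and the round lies in one of the balls. Consecutive quiet rounds share an iterate, so they lie in the same ball.

Put $D=\max_{K_\eta}G-\min_{K_\eta}G$. At most $1+D/\delta$ rounds are not quiet, so the quiet rounds form at most $1+D/\delta$ maximal stretches. By Proposition 4.2(2), a quiet round with an iterate farther than $\varepsilon$ from the center of its ball has drop greater than $\varepsilon^2/A^2$. By Proposition 4.2(3), any finite part of a stretch contains $O(\log(1/\varepsilon))$ such rounds. All constants depend only on the model, which proves the bound on the number of rounds.

The last stretch is infinite, and the center of its ball is $b^*$. Its length is at most $A\sqrt D$ by Proposition 4.2(1). Let $\Delta_j$ be the drop of round $j$, and let $e_j=\sum_{i\ge j}\Delta_i$. Letting the final round tend to infinity in Proposition 4.2(3) gives $e_j\le A\Delta_j$ throughout this stretch. Thus $e_{j+1}\le(1-1/A)e_j$. Proposition 4.2(2) now gives the rate with $\rho=\sqrt{1-1/A}$.

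*Claim 3.* This is the standard argument of (Absil, Mahony, & Andrews 2005). The Łojasiewicz inequality states that near any point $z$, an analytic function satisfies $\|\nabla G\|\ge c|G-G(z)|^\vartheta$ for some $c>0$ and $\vartheta\in(0,1)$. Let $G^*=\lim G(b^k)$. By a finite cover, one pair $c,\vartheta$ works on a neighborhood of $K_\eta\cap\{G=G^*\}$. This neighborhood contains all late iterates.

Define $e_j$ as above. Let round $j$ have length $\ell_j$ and at most $m$ steps. For large $j$, (6) gives $c\,e_j^\vartheta\le L\ell_j$. By (5) and the Cauchy–Schwarz inequality, $\ell_j^2\le2nm(e_j-e_{j+1})$. If some $e_j$ is zero, the iterates are constant from then on. Otherwise,
$$\ell_j\le\frac{2nmL}{c}\,\frac{e_j-e_{j+1}}{e_j^\vartheta}\le\frac{2nmL}{c(1-\vartheta)}\big(e_j^{1-\vartheta}-e_{j+1}^{1-\vartheta}\big).$$
So the length is finite. The limit is stationary as in claim 1. □

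## 5 Necessity of an Exceptional Set

We first show the mechanism of failure on the quadratic function
$$8(x_1-x_2)^2+t_1(x_1+1)+t_2(x_1-1)+\tfrac12(t_1^2+t_2^2).$$
Start at $x_1=x_2=0$ and $t=(1,-1/2)$. Minimizing in $x_1$ and then in $x_2$ moves their common value $x$ by $-(t_1+t_2)/16$. Repeat this until $-(x+1)\in[|t_2|/4,|t_2|/2]$. The steps are too short to skip this interval. Minimizing in $t_1$ now sets $t_1=-(x+1)$, which reverses the motion. Continue until $x-1\in[t_1/4,t_1/2]$, minimize in $t_2$, and repeat.

This schedule is fair, the iterates are bounded, and $t\to0$. At $t=0$ the derivatives in $t_1$ and $t_2$ differ by $2$, so no cluster point is stationary. The Hessian is nonsingular, so adding a linear function only translates the example. Thus Proposition 4.3(1) has no analogue for general analytic objectives.

To reproduce this behavior in a Bethe free energy, we need a curve of minimizers of a clamped problem along which the derivatives in the clamped variables vary.

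Take six variables $\sigma_1,\dots,\sigma_6$ with values in $\{0,2\pi/3,4\pi/3\}$, and two variables $y_1,y_2\in\{\pm1\}$. For a vector $u$ indexed by the three angles, define
$$a_0=\sum_\sigma u(\sigma),\qquad a_1=\sum_\sigma u(\sigma)\cos\sigma,\qquad a_2=\sum_\sigma u(\sigma)\sin\sigma.$$
For a parameter $\beta\ge0$, put
$$l_\pm=a_0\pm\beta a_1,\qquad P=l_+l_-,\qquad Q=3\|u\|^2=a_0^2+2a_1^2+2a_2^2.$$
Let $\Psi_y(u_1,\dots,u_6)$ be the symmetric multilinear forms whose values at $u_1=\dots=u_6=u$ are
$$\Psi_{++}=l_+^6,\qquad\Psi_{--}=l_-^6,\qquad\Psi_{+-}=\Psi_{-+}=5Q^3+165Q^2P+135QP^2-177P^3.\tag{10}$$
Define $\psi$ by $\Psi_y=\sum_{\sigma_1,\dots,\sigma_6}\psi(\sigma,y)\prod_iu_i(\sigma_i)$.

The model has two outer regions. Each contains all eight variables and carries the potential $\psi$. The only nonconstant unary potentials are $e^{-hy_1}$ and $e^{hy_2}$, with $0\le h\le1$. Every single variable is an admissible set.

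Write $x=(x_1,\dots,x_6)$ for the ternary marginals and $t=(t_1,t_2)$ for the means of $y_1,y_2$. Up to a constant,
$$G(x,t)=2W(x,t)+\sum_vH(b_v)+h(t_1-t_2).$$
Put $f(x)=G(x,0)$.

**Proposition 5.1.** *There is $\beta_0\in(0,1/2)$ such that, for $0\le\beta\le\beta_0$, the potential $\psi$ is positive and the following hold.*

1. *There is an embedded closed curve $\Gamma$, depending smoothly on $\beta$, on which $\nabla f=0$. At each of its points, $\nabla^2f$ is positive semidefinite and its kernel is the tangent line.*
2. *There is an analytic function $g$, independent of $h$, such that $\partial_{t_1}G(x,0)=g(x)+h$ and $\partial_{t_2}G(x,0)=g(x)-h$ for all $x$.*
3. *If $\beta>0$, then $g(\Gamma)=[-g_0,g_0]$ with $0<g_0=O(\beta)$. The derivative of $g$ along $\Gamma$ is nonzero wherever $|g|<g_0$.*

*Proof.* At $\beta=0$ we have $\psi=1$ when $y_1=y_2$. With $r=a_1^2+a_2^2$, the last polynomial in (10) becomes
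$$128a_0^6+960a_0^4r+720a_0^2r^2+40r^3=\frac{128}{2\pi}\int_0^{2\pi}(a_0+a_1\cos\omega+a_2\sin\omega)^6\,d\omega.$$
So $\psi=\frac{128}{2\pi}\int_0^{2\pi}\prod_i(1+\cos(\omega-\sigma_i))\,d\omega>0$ when $y_1\ne y_2$. Positivity persists for small $\beta$.

We study $f$ through the duality for differences of convex functions (Toland 1978). Put $u_i=e^{\lambda_i}$ with $\lambda_i(0)=0$. The conjugate of $W$ is $A(\lambda,\mu)=\log\sum_y\Psi_ye^{\mu_1y_1+\mu_2y_2}$. Hence $W(\cdot,0)$ is the conjugate of
$$\tilde A(\lambda)=\min_\mu A(\lambda,\mu)=\log\Big(2\sqrt{\Psi_{++}\Psi_{--}}+2\Psi_{+-}\Big).$$
The minimum is attained at $\mu_1=\mu_2=\frac14\log(\Psi_{--}/\Psi_{++})$. Since $\nabla_tW=\mu$, claim 2 holds with $g=2\mu_1$.

The conjugate of $\Lambda(\lambda)=\sum_i\log\|u_i\|$ is $-\frac12\sum_iH(x_i)$. So $f=2(\tilde A^*-\Lambda^*)$ up to a constant. Let $J=\Lambda-\tilde A$. If $\nabla J(\lambda)=0$, then at $x=\nabla\Lambda(\lambda)$ we have
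$$\nabla f=0,\qquad\tfrac12\nabla^2f=(\nabla^2\tilde A)^{-1}-(\nabla^2\Lambda)^{-1}.$$
Both Hessians on the right are positive definite. Diagonalizing them simultaneously shows that $\nabla^2f$ and $\nabla^2J$ have the same numbers of positive, negative and zero eigenvalues.

On the diagonal $u_1=\dots=u_6$, we have $J=\text{const}-\log p(P/Q)$, where
$$p(w)=5+165w+135w^2-176w^3.$$
Since $p'(2/3)>0>p'(1)$ and $p''<0$ on $[2/3,1]$, the polynomial $p$ has a nondegenerate local maximum at some $w^*\in(2/3,1)$. After scaling $u$ so that $a_0=1$, the equation $P/Q=w^*$ describes the ellipse
$$(2w^*+\beta^2)a_1^2+2w^*a_2^2=1-w^*.$$
On it, $a_1^2+a_2^2<1/4$, so $u(\sigma)=\frac13(1+2a_1\cos\sigma+2a_2\sin\sigma)$ is positive. The differential of $P/Q$ does not vanish there. Thus the restriction of $J$ to the diagonal is stationary on the ellipse, with a positive semidefinite Hessian of rank one. By permutation symmetry, the full gradient of $J$ also vanishes.

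It remains to examine the directions transverse to the diagonal. By symmetry, $\nabla^2J$ has equal diagonal blocks $X$ and equal symmetric off-diagonal blocks $Y$. It preserves the diagonal directions, and acts blockwise as $X-Y$ on directions whose six components sum to zero. It therefore suffices to test $\zeta=(\xi,-\xi,0,0,0,0)$, where $\xi(0)=0$ and $\xi\ne0$.

Take variances under the positive distribution $q_\alpha$ belonging to $(x,0)$. Its ternary marginals are all $u^2/\|u\|^2$, so $\zeta^\top\nabla^2\Lambda\,\zeta=4\operatorname{Var}\xi(\sigma_1)$. The matrix $\nabla^2\tilde A$ is a Schur complement of $\nabla^2A$, so $\zeta^\top\nabla^2\tilde A\,\zeta\le\operatorname{Var}(\xi(\sigma_1)-\xi(\sigma_2))$. Subtracting gives
$$\zeta^\top\nabla^2J\,\zeta\ge\operatorname{Var}\big(\xi(\sigma_1)+\xi(\sigma_2)\big)>0.$$
Hence $\nabla^2J$ is positive semidefinite with a one-dimensional kernel. The image $\Gamma$ of the ellipse under the diffeomorphism $\nabla\Lambda$ satisfies claim 1.

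On $\Gamma$ we have $g=3\log\frac{1-\beta a_1}{1+\beta a_1}$. For $\beta>0$ this is an odd function of $a_1$ with negative derivative, which proves claim 3. □

**Proposition 5.2.** *There are a model with positive potentials, a positive initial point and a fair schedule for which Procedure 1 does not converge and has no stationary cluster point. The outer regions can be taken to be distinct pairs of variables.*

*Proof.* We use the model above and convert it to a pairwise one at the end. Let $d(x)$ be the distance to $\Gamma$, let $f^*$ be the value of $f$ on $\Gamma$, and let $|t|=\max(|t_1|,|t_2|)$.

*Step 1: choice of parameters.* The constants in this step are uniform in $\beta\in[0,\beta_0]$ and $h\in[0,1]$, by compactness. By Proposition 5.1(1), both $f-f^*$ and $\|\nabla f\|^2$ are bounded above and below by positive multiples of $d^2$ near $\Gamma$.

A *sweep* frees the six ternary variables one at a time. Each single-variable update is analytic in $(x,t,\beta,h)$, by Proposition 3.1 and the implicit function theorem. At $t=0$ a sweep fixes every point of $\Gamma$, so it increases $d$ by at most a constant factor. By (5) and (6), it lowers $f$ by at least a constant times $\|\nabla f(x)\|^2$. It therefore shrinks $f-f^*$ by a fixed factor near $\Gamma$. Consequently there are $M$ and $r_0>0$ such that the map $\Theta_t$, consisting of $M$ sweeps at fixed $t$, satisfies $d(\Theta_0x)\le d(x)/8$ whenever $d(x)\le r_0$.

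The map $\Theta_t$ does not depend on $h$. At $\beta=0$ it is even in $t$, because $\psi$ is then invariant under $y\mapsto-y$. Hence $\partial_t\Theta_t=O(\beta+|t|)$. For some $C$, all $x$ with $d(x)\le r_0$, and all $|t|\le\beta$, it follows that
$$d(\Theta_tx)\le\tfrac18d(x)+C\beta|t|,\qquad\|\Theta_tx-x\|\le C\big(d(x)+\beta|t|\big).\tag{11}$$
Enlarge $C$ so that the updates of $t_1$ and $t_2$ are $C$-Lipschitz in $x$ on this neighborhood. Now fix $\beta>0$ so small that $C^2(8C+1)\beta\le1/16$ and $g_0\le4$. Set $h=g_0/4$.

From here on, implied constants may depend on $\beta$. Suppose that $d(x)\le8C\beta|t|$. Let $\pi$ be the point of $\Gamma$ nearest to $x$, and let $e$ be a unit tangent there. Taylor's formula and $\nabla^2f(\pi)e=0$ give
$$\begin{aligned}G(x,t)&=f^*+(t_1+t_2)g(x)+h(t_1-t_2)+O(|t|^2),\\ \langle e,\nabla_xG(x,t)\rangle&=(t_1+t_2)\langle e,\nabla g(\pi)\rangle+O(|t|^2).\end{aligned}\tag{12}$$
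For all $x$ near $\Gamma$ we also have
$$\partial_{t_1}G=g(x)+h+O(|t|),\qquad\partial_{t_2}G=g(x)-h+O(|t|).\tag{13}$$

*Step 2: one passage along the curve.* Suppose that $|t|$ is sufficiently small and
$$t_1>0,\qquad\tfrac14\le-t_2/t_1\le\tfrac12,\qquad|g(x)-h|\le h/2,\qquad d(x)\le8C\beta|t|.\tag{14}$$
Put $x^k=\Theta_t^kx$. By (11), $d(x^k)\le2C\beta|t|$ for all $k\ge1$. Since $G$ does not increase and $t_1+t_2\ge|t|/2$, the first line of (12) gives $g(x^k)\le g(x)+O(|t|)\le2h$.

We claim that $g(x^k)<-2h$ for some $k$. Otherwise the nearest points on $\Gamma$ all satisfy $|g(\pi)|\le3h<g_0$. Proposition 5.1(3) and the second line of (12) then bound $\|\nabla_xG(x^k,t)\|$ below by a positive multiple of $|t|$. But the drops of the sweeps tend to zero, so this gradient tends to zero by (5) and (6). This proves the claim.

Let $\tau_k$ be the value that $t_1$ would take if $y_1$ were freed at $(x^k,t)$. By (13) and convexity in $t_1$, we have $\tau_0<0$, while $\tau_k>t_1$ whenever $g(x^k)<-2h$. By (11),
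$$|\tau_{k+1}-\tau_k|\le C^2(8C+1)\beta|t|\le|t|/16\le|t_2|/4.$$
So some $k\ge1$ has $\tau_k\in[|t_2|/4,|t_2|/2]$. Free $y_1$ at that moment.

The new point $(x',t')$ has $|t|/4\le|t'|=|t_2|\le|t|/2$. Hence $d(x')\le8C\beta|t'|$. Also $\partial_{t_1}G(x',t')=0$, so (13) gives $|g(x')+h|\le h/2$. Thus the new point satisfies (14) after the substitution
$$(t_1,t_2,g)\mapsto(-t_2,-t_1,-g).$$
The estimates (11)–(13) keep their form under this substitution. The same argument, now ending with an update of $y_2$, returns us to (14).

*Step 3: the schedule.* Start at a point $x\in\Gamma$ with $g(x)=h$, and at $t=(\varepsilon,-\varepsilon/2)$ with $\varepsilon>0$ small. Repeat Step 2 forever. The schedule is fair. The iterates do not converge, since $g$ is alternately at least $h/2$ and at most $-h/2$.

Each passage at least halves $|t|$, so every cluster point has $t=0$. At such a point, Proposition 5.1(2) gives $\partial_{t_1}G-\partial_{t_2}G=2h\ne0$. No cluster point is stationary.

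*Step 4: a pairwise model.* Let $\omega$ and $z$ range over configurations of the eight variables. Choose positive matrices $K_v$ so close to the identity that the equation
$$\psi(\omega)=\sum_z\psi'(z)\prod_vK_v(z_v,\omega_v)$$
has a positive solution $\psi'$. Replace each outer region by a new variable $z$ with unary potential $\psi'$, and by eight pairs $\{z,v\}$ with potentials $K_v$. Free both new variables at every step. The free sets remain admissible, since each induces two stars joined through one original variable.

The terms of (1) belonging to one star equal $\sum\nu\log\big(\nu/(\psi'\prod_vK_v)\big)$, where $\nu$ is the Markov distribution on the star with the given pair marginals. By the chain rule for relative entropy, this is at least $W(b)$. Equality holds at $\nu\propto\psi'(z)\prod_vK_v(z_v,\omega_v)u_v^\alpha(\omega_v)$. Minimizing out the new variables therefore gives the same function $G$, and the eight original marginals follow the same trajectory.

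At a stationary point of the new model, the new marginals are optimal given the original ones, by Proposition 3.1. Such a point would yield a stationary point of $G$. So the new model has no stationary cluster point either. □

## 6 Distributed Optimization

Proposition 4.3 allows processors to work at unrelated speeds. A *task* has an admissible set $S$. When it starts, it reads the marginals of the variables that share an outer region with $S$. It then solves its subproblem, and writes $b_S$ when it ends.

We impose one local rule: two tasks whose sets meet a common outer region may not overlap in time. A lock on each outer region enforces this. We assume that only finitely many tasks end in any bounded time interval.

**Proposition 6.1.** *Suppose that every variable is written infinitely often. If $\phi\notin E_2$, the stored marginals converge to a stationary point, whatever the running times and waiting times of the tasks. If $\phi\notin E_1$, the conclusions of Proposition 4.3(2) also hold.*

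*Proof.* Order the tasks by their end times, breaking ties arbitrarily. By (2), the minimizing $b_S$ depends only on the marginals that the task has read. The local rule prevents these from changing while the task runs. Each write is therefore the step of Procedure 1 with free set $S$, applied to the marginals stored at that moment. The resulting schedule is fair, and Proposition 4.3 applies. □

The hypothesis on $\phi$ can be arranged for any positive model. Add independent noise, uniform on $[-\varepsilon,\varepsilon]$, to the $N$ coordinates of $\log\phi$. With probability one the result lies outside $E_1$, and this single draw serves all schedules and all initial points. By Proposition 2.2(1), the limit under any fair schedule satisfies $\|\nabla G\|_\infty\le\varepsilon$ for the original model.

## 7 Discussion

Fairness alone guarantees convergence of the convex relaxation method to a stationary point, outside a set of unary potentials of codimension at least two. For some exceptional models the order matters: in the example of Section 5, every fair cyclic schedule converges to a stationary point, while another fair schedule has no stationary cluster point.

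The constants in Proposition 4.3(2) come from compactness, and we do not bound them in terms of the size of the model. The limit is not claimed to be a local minimum. We also leave open whether codimension two is optimal, and whether a counterexample exists among binary pairwise models.
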